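# The Price of Combining Scores for Out-of-Distribution Detection under Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much power is lost when $K$ Out-of-Distribution (OOD) scores are combined without knowing the out-distribution. We assume only that it makes the score vector stochastically larger. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A test with false alarm probability $\alpha$ has *price* at most $s$ if its power is never more than $\beta$ below that of a monotone rule with false alarm probability $e^{-s}$, even a rule tuned to the out-distribution. For independent scores with continuous, strictly increasing marginals, we prove that the smallest price is $(3/2+o(1))((z_\alpha+z_\beta)K)^{2/3}$. A sum test run alongside a Bonferroni test attains it, while the sum alone and Benjamini–Hochberg tests have price at least linear in $K$. For dependent scores that satisfy a regularity condition with parameter $\eta\in[1/K,1]$, the worst-case price has order $\eta^{-1/3}K^{2/3}$, up to a factor $(\log K)^{2/3}$. Every nonsingular Gaussian law satisfies the condition with $\eta=1$. For regular, positively associated scores, an explicit conformal test attains the upper bound from $O(K\log K)$ calibration samples and a constant-factor covariance estimate.

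## I. Introduction

An OOD detector decides whether an input to a Machine Learning (ML) model is too unusual for the output to be trusted. Many scores are available for this purpose, and any one of them fails on some out-distribution [1]. It is therefore natural to combine them. The combination can be fitted to OOD examples, as in [2], but such examples need not resemble the inputs met after deployment.

Magesh, Veeravalli, Roy and Jha [3] combine scores without OOD examples. They assume that each score tends to be larger on OOD inputs, apply the Benjamini–Yekutieli (BY) procedure [4] to conformal p-values, and bound the false alarm probability conditionally on the calibration set. Their aim is a detector that works uniformly well over out-distributions, and their evidence for this is experimental. Other combination rules are proposed in [5], [6]. We ask how close one rule can come to the best rule for each out-distribution, and which rule comes closest.

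The classical theory of combining tests does not settle this question. Birnbaum [7] showed that every monotone rule for independent p-values is optimal against some alternative; see also [8]. Littell and Folks [9] proved Bahadur optimality of Fisher's rule, with the number of tests fixed. The closest quantitative result that we know is due to Wei, Wainwright and Guntuboyina [10]. They show that the squared minimax radius for testing $\mathcal N(0,I)$ against $\mathcal N(\mu,I)$, $\mu\ge0$, has order $\sqrt K$, and that the generalized likelihood ratio test (GLRT) attains it. Reehorst and Schniter [6] adapt this GLRT to OOD detection. Joining a test for dense signals with one for sparse signals is also a familiar device [11].

In this paper, we replace mean shifts by all stochastically larger out-distributions, and we allow dependent scores. Both the rate and the optimal test change.

### Contributions

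1. We define the price of a combination rule by comparing it with all monotone rules, uniformly over stochastically larger out-distributions.
2. For independent scores, we find the optimal price, including its leading constant (Theorem 3). Its order is $K^{2/3}$. The BY, Simes, sum, Fisher and GLRT rules all miss this order (Proposition 1).
3. For regular dependent scores, with no restriction on the signs or sizes of their correlations, we find the worst-case price up to a logarithmic factor (Theorem 2).
4. We give a conformal test whose conditional false alarm guarantee holds under any dependence. For regular, associated scores, it attains our upper bound (Theorem 1).

## II. Problem Statement and OOD Modelling

Let $T\in\mathbb R^K$, $K\ge2$, be the score vector of an in-distribution input, and let $P$ be its law. Inequalities between vectors are coordinatewise. A Borel set $A$ is *increasing* if $x\in A$ and $y\ge x$ imply $y\in A$. A *monotone rule* declares OOD on an increasing set. Single scores, nonnegatively weighted sums, votes and the BY test all give monotone rules.

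We write $Q\succeq P$ if there is a coupling $T\sim P$, $Y\sim Q$ with $T\le Y$ almost surely. Equivalently, $Q(A)\ge P(A)$ for every increasing $A$ [12]. This is our only assumption on the OOD score law $Q$. The increment $Y-T$ may be sparse or dense, and it may depend on $T$ in any way.

A test is a measurable map $\phi:\mathbb R^K\to[0,1]$. Its false alarm probability is $P\phi=\int\phi\,dP$, and its power is $Q\phi$. Throughout, $\alpha,\beta>0$ are fixed with $\alpha+\beta<1$. The *price* of $\phi$ is

$$
s(\phi;P)=\inf\Big\{s\ge0:\ Q\phi\ge Q(A)-\beta\ \text{ for all }Q\succeq P\text{ and all increasing }A\text{ with }P(A)\le e^{-s}\Big\}. \tag{1}
$$

The optimal price is $s^*(P)=\inf\{s(\phi;P):P\phi\le\alpha\}$. This infimum includes randomized and nonmonotone tests that know $P$.

The competitor $A$ may depend on $Q$, so it represents unlimited exposure to OOD examples. The price is the evidence, in nats, that this competitor must have before our single test is sure to keep up with it. Some restriction on $A$ is necessary. Rounding $T$ up to a fine, randomly offset grid barely changes the average power of any fixed test when $P$ has a density. Yet a competitor that knows the grid detects the change without error.

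We use two conditions on $P$.

**Regularity.** For $\eta\in(0,1]$, we call $P$ *$\eta$-regular* if it has a nonsingular covariance matrix $\Sigma$ and a positive density $p$ such that

$$
x\mapsto\log p(x)+\frac{1}{2\eta}x^\top\Sigma^{-1}x\quad\text{is convex}. \tag{2}
$$

Every nonsingular Gaussian law is $1$-regular. More generally, (2) holds if $T=S+G$, where $S$ has any law with finite second moments and $G$ is an independent Gaussian vector with covariance at least $\eta\Sigma$ (Appendix A).

**Association.** We call $P$ *associated* if $P(A\cap B)\ge P(A)P(B)$ for all increasing $A,B$. Nondecreasing functions of independent variables are associated [13]. So are Gaussian vectors with nonnegative correlations [14].

The optimal price is unchanged when an increasing bijection of $\mathbb R$ is applied to each score. Our bounds on $s^*(P)$ for Gaussian laws therefore extend to Gaussian copulas with continuous, strictly increasing marginals.

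## III. Proposed Framework and Algorithm

### A. Motivation for combining a sum and a maximum

The following heuristic explains the exponent. Let $P=\mathcal N(0,I)$. An OOD vector that escapes the sum test typically has total increment $\sum_k(Y_k-T_k)=O(\sqrt K)$. Hence only $O(\sqrt K/h)$ coordinates move by more than $h$. A maximum test limits how far these few coordinates move, so each supplies only logarithmic evidence. Moving all the other coordinates by $h$ supplies evidence of order $Kh^2$. The terms $\sqrt K/h$ and $Kh^2$ balance at $K^{2/3}$.

Under dependence, the weights in the sum must be matched to a direction in which all scores can move cheaply.

### B. Proposed OOD Detection Test

Given a positive definite covariance estimate $\hat\Sigma$, let

$$
u=\arg\min_{w>0}\Big\{\frac12w^\top\hat\Sigma w-\frac1K\sum_{k=1}^K\log w_k\Big\},\qquad v=\hat\Sigma u. \tag{3}
$$

The objective is strictly convex and diverges at the boundary of the orthant and at infinity. Thus $u$ exists and is unique, and the first-order conditions give

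$$
u_kv_k=1/K\quad\text{for every }k,\qquad u^\top\hat\Sigma u=1. \tag{4}
$$

These are the equal risk contribution weights of portfolio theory [15]. Algorithm 1 adds $u^\top T$ to the list of scores and gives it half of the false alarm budget.

> **Algorithm 1:** Weighted sum and Bonferroni test with conformal p-values
>
> **Inputs:** New score vector $y$; estimate $\hat\Sigma$; calibration vectors $T^{(1)},\dots,T^{(n)}$ drawn i.i.d. from $P$, independently of $\hat\Sigma$; level $\alpha$.
>
> **Algorithm:** Compute $u$ from (3). Set $y_0=u^\top y$ and $T^{(j)}_0=u^\top T^{(j)}$. For $k=0,\dots,K$, compute
> $$\hat p_k=\frac{1+|\{j:T^{(j)}_k\ge y_k\}|}{n+1}.$$
>
> **Output:** Declare OOD if $\hat p_0\le\alpha/4$ or $\min_{k\ge1}\hat p_k\le\alpha/(4K)$.

### C. Theoretical Guarantees

Constants $c,C>0$ depend only on $\alpha$ and $\beta$. Define

$$
r=\eta^{-1/3}(K\log K)^{2/3},\qquad \lambda=(\eta K\log K)^{1/3},\qquad m=C_0K/\lambda,
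$$

where $C_0=\sqrt{32/\alpha}+2/\sqrt\beta$. Then $r\ge1$, $\lambda^2/\eta=r$ and $m\log K=C_0r$. We write $\circ$ for the coordinatewise product, and inequalities between matrices are in the positive semidefinite order.

The following lemma splits an increment that escapes the weighted sum into a sparse part and a common shift of small cost.

**Lemma 1.** *Let $P$ be $\eta$-regular, let $\Sigma/2\le\hat\Sigma\le2\Sigma$, and let $t_0$ satisfy $P(u^\top T>t_0)\ge\alpha/16$.*

*(i) Every Borel set $A$ satisfies $P(A-\lambda v)\le e^rP(A)^{1/2}$.*

*(ii) Let $T\le Y$ be any coupling with $T\sim P$. Outside an event of probability at most $\beta/2$, the inequality $u^\top Y\le t_0$ implies that*

$$
T+\lambda v\circ N\ \le\ Y\ \le\ T+\lambda v\circ N+\lambda v \tag{5}
$$

*for some vector $N$ of nonnegative integers with $\sum_kN_k\le m$.*

*Proof.* Midpoint convexity in (2) gives $p(x-\mu)^2\le p(x)p(x-2\mu)\exp(\mu^\top\Sigma^{-1}\mu/\eta)$. By Cauchy–Schwarz,

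$$
P(A-\mu)=\int_Ap(x-\mu)\,dx\le P(A)^{1/2}\exp\Big(\frac{\mu^\top\Sigma^{-1}\mu}{2\eta}\Big).
$$

Since $v^\top\Sigma^{-1}v\le2v^\top\hat\Sigma^{-1}v=2$, taking $\mu=\lambda v$ proves (i).

By (4), $\operatorname{Var}(u^\top T)\le2$. Chebyshev's inequality gives $t_0\le\mathrm E[u^\top T]+\sqrt{32/\alpha}$. It also gives $u^\top T\ge\mathrm E[u^\top T]-2/\sqrt\beta$ with probability at least $1-\beta/2$. On this event, $u^\top Y\le t_0$ implies

$$
\sum_k\frac{Y_k-T_k}{\lambda v_k}=\frac K\lambda\,u^\top(Y-T)\le m.
$$

Take $N_k=\lfloor(Y_k-T_k)/(\lambda v_k)\rfloor$. ∎

Our first result controls both the false alarm probability and the power of Algorithm 1.

**Theorem 1.** *Let $\delta\in(0,1)$ and $n\ge(48K/\alpha)\log(2(K+1)/\delta)$. With probability at least $1-\delta$ over the calibration set, the test $\hat\phi$ of Algorithm 1 satisfies the following.*

*(a) Whatever the law $P$, we have $P\hat\phi\le\alpha$.*

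*(b) If $P$ is $\eta$-regular and associated, and $\Sigma/2\le\hat\Sigma\le2\Sigma$, then*

$$
s(\hat\phi;P)\le C\,\eta^{-1/3}(K\log K)^{2/3}.
$$

By (1), the event in (b) covers all $Q\succeq P$ and all monotone competitors simultaneously. For Gaussian scores, the sample covariance of $O(K+\log(1/\delta))$ further samples meets the condition on $\hat\Sigma$ with probability $1-\delta$ [16]. Part (b) requires regularity on the scale in which the scores are supplied to the algorithm.

The next result removes association from the upper bound. It also shows that neither exponent can be improved, even with full knowledge of $P$.

**Theorem 2.** *Every $\eta$-regular law $P$ satisfies*

$$
s^*(P)\le C\,\eta^{-1/3}(K\log K)^{2/3}.
$$

*Conversely, for $K\ge K_0(\alpha,\beta)$ and $1/K\le\eta\le1$, there is an associated $\eta$-regular law with*

$$
s^*(P)\ge c\,\eta^{-1/3}K^{2/3}.
$$

Taking $\eta=1/K$ shows that association alone cannot give a sublinear price. The test behind the general upper bound uses $P$, and we make no claim that it can be computed efficiently.

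For independent scores, we obtain the exact constant. Let $\Phi$ be the standard normal distribution function, $z_a=\Phi^{-1}(1-a)$, and $\theta=z_\alpha+z_\beta>0$.

**Theorem 3.** *Let the in-distribution scores be independent, with continuous and strictly increasing distribution functions. As $K\to\infty$,*

$$
s^*(P)=\Big(\frac32+o(1)\Big)(\theta K)^{2/3}.
$$

*After each score is transformed to be standard normal, this value is attained by the test that declares OOD when*

$$
\sum_ky_k>z_{\alpha-1/K}\sqrt K\qquad\text{or}\qquad\max_ky_k>2\sqrt{\log K}. \tag{6}
$$

The scores need not be independent under $Q$. All three theorems are proved in the Appendix.

## IV. Comparison with Existing Tests

We now evaluate standard rules in the setting of Theorem 3, giving each of them the exact p-values $p_k=1-\Phi(y_k)$. The Simes test at level $a$ rejects if $p_{(i)}\le ia/K$ for some $i$. The BY test is the Simes test at level $\alpha/H_K$, where $H_K=\sum_{j\le K}1/j$.

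**Proposition 1.** *For $P=\mathcal N(0,I)$, the following tests of nominal level $\alpha$ have at least the stated prices.*

| Test | Lower bound on the price |
|---|---|
| BY | $K\log((1-\beta)H_K/\alpha)$ |
| Simes | $K\log((1-\beta)/\alpha)$ |
| Sum, $\sum_ky_k$ | $(\theta^2/2-o(1))K$ |
| Orthant GLRT, $\sum_k\max(y_k,0)^2$ | $K\log2$ |
| Fisher, $-\sum_k\log p_k$ | $(\sqrt{2\theta}-o(1))K^{3/4}$ |

*Proof.* In each case, we exhibit $Q\succeq P$ and an increasing $A$ with $Q(A)-Q\phi>\beta$. The price is then at least $-\log P(A)$.

For the Simes test at level $a\le\alpha$, take $a/(1-\beta)<\gamma<1$, $A=\{\max_kp_k\le\gamma\}$ and $Q=P(\cdot\mid A)$. Then $P(A)=\gamma^K$. Under $Q$, the variables $p_k/\gamma$ are independent and uniform, so the power is $a/\gamma<1-\beta$ by Simes' identity [17].

For the sum, take $0<\tau<\theta$, $Q=\mathcal N(\tau\sqrt K e_1,I)$ and $A=\{y_1\ge\tau\sqrt K-K^{1/4}\}$. Then $Q(A)\to1$ and $-\log P(A)\sim\tau^2K/2$. The power is $\Phi(\tau-z_\alpha)<1-\beta$.

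For the GLRT, take $Y_k=\max(T_k,0)$ and $A=[0,\infty)^K$. The statistic is unchanged, while $Q(A)=1$ and $P(A)=2^{-K}$.

For Fisher's test, take $0<\tau<\theta$ and $\gamma=\sqrt{2\tau}K^{-1/4}$. Replace each exponential variable $-\log p_k$ by its maximum with $\gamma$. The result lies in an increasing set of probability $e^{-K\gamma}$. The increase in the statistic has mean at most $K\gamma^2/2=\tau\sqrt K$ and variance $o(K)$. Hence the power is at most $\Phi(\tau-z_\alpha)+o(1)$. ∎

The motivating example in [3] sets a sum test against a Simes test. Proposition 1 shows that each is far from optimal when used alone. By Theorem 3, adding a vanishing Bonferroni budget to the sum makes it optimal to first order.

## V. Conclusion

Stochastic dominance suffices for a uniform power guarantee in OOD detection when the in-distribution scores are independent or regular. For independent scores, the optimal price is asymptotic to $\frac32(\theta K)^{2/3}$. The exponent $2/3$ is also the worst-case exponent under regular dependence with fixed $\eta$. For associated regular scores, it is attained by adding one weighted sum to a conformal Bonferroni test.

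These results describe growth in $K$, and they do not rank the tests for a small number of scores on a particular dataset. We leave open whether the logarithm in Theorem 2 is necessary, and whether its upper bound can be attained efficiently for all regular laws.

## References

[1] L. Zhang, M. Goldstein and R. Ranganath, "Understanding failures in out-of-distribution detection with deep generative models," *ICML*, 2021.

[2] K. Lee, K. Lee, H. Lee and J. Shin, "A simple unified framework for detecting out-of-distribution samples and adversarial attacks," *NeurIPS*, 2018.

[3] A. Magesh, V. V. Veeravalli, A. Roy and S. Jha, "Multiple testing framework for out-of-distribution detection," arXiv:2206.09522, 2022.

[4] Y. Benjamini and D. Yekutieli, "The control of the false discovery rate in multiple testing under dependency," *Ann. Statist.*, 2001.

[5] M. Haroush, T. Frostig, R. Heller and D. Soudry, "A statistical framework for efficient out of distribution detection in deep neural networks," *ICLR*, 2022.

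[6] E. T. Reehorst and P. Schniter, "Score combining for contrastive OOD detection," arXiv:2501.12204, 2025.

[7] A. Birnbaum, "Combining independent tests of significance," *J. Amer. Statist. Assoc.*, 1954.

[8] N. A. Heard and P. Rubin-Delanchy, "Choosing between methods of combining p-values," *Biometrika*, 2018.

[9] R. C. Littell and J. L. Folks, "Asymptotic optimality of Fisher's method of combining independent tests II," *J. Amer. Statist. Assoc.*, 1973.

[10] Y. Wei, M. J. Wainwright and A. Guntuboyina, "The geometry of hypothesis testing over convex cones," *Ann. Statist.*, 2019.

[11] J. Fan, Y. Liao and J. Yao, "Power enhancement in high-dimensional cross-sectional tests," *Econometrica*, 2015.

[12] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, 1965.

[13] J. D. Esary, F. Proschan and D. W. Walkup, "Association of random variables, with applications," *Ann. Math. Statist.*, 1967.

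[14] L. D. Pitt, "Positively correlated normal variables are associated," *Ann. Probab.*, 1982.

[15] S. Maillard, T. Roncalli and J. Teïletche, "The properties of equally weighted risk contribution portfolios," *J. Portfolio Management*, 2010.

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018, Section 4.7.

[17] R. J. Simes, "An improved Bonferroni procedure for multiple tests of significance," *Biometrika*, 1986.

[18] V. Vovk, "Conditional validity of inductive conformal predictors," *ACML*, 2012.

[19] M. Talagrand, "How much are increasing sets positively correlated?" *Combinatorica*, 1996.

[20] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

## Appendix

### A. Preliminaries

*Gaussian convolutions.* Let $T=S+G$, with $G\sim\mathcal N(0,\Gamma)$ independent of $S$. Up to an additive constant,

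$$
\log p(x)+\tfrac12x^\top\Gamma^{-1}x=\log\mathrm E\exp\big(x^\top\Gamma^{-1}S-\tfrac12S^\top\Gamma^{-1}S\big),
$$

which is convex by Hölder's inequality. If $\Gamma\ge\eta\Sigma$, then $\Sigma^{-1}/\eta-\Gamma^{-1}$ is positive semidefinite, and (2) follows.

*Conformal thresholds.* We recall a standard calculation; see [18]. Fix a scalar score, and let $0<a\le1/4$ with $an\ge2$. Its conformal p-value is at most $a$ exactly when the score exceeds $t$, the $j$th largest calibration score, where $j=\lfloor a(n+1)\rfloor$.

By the quantile transform, the in-distribution probability of exceeding $t$ is at most $U_{(j)}$, the $j$th smallest of $n$ independent uniform variables. Equality holds for continuous scores. Since $an/2\le j\le an+1$, Chernoff's bounds give

$$
\begin{aligned}
\Pr(U_{(j)}>2a)&\le\Pr(\mathrm{Bin}(n,2a)\le an)\le e^{-an/4},\\
\Pr(U_{(j)}<a/4)&\le\Pr(\mathrm{Bin}(n,a/4)\ge an/2)\le e^{-an/12}.
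\end{aligned} \tag{7}
$$

### B. Proof of Theorem 1

Condition on $\hat\Sigma$. Algorithm 1 accepts $y$ exactly when $u^\top y\le t_0$ and $y_k\le t_k$ for all $k\ge1$, where $t_0,\dots,t_K$ are the conformal thresholds. By (7), all $K+1$ uniform order statistics lie in their respective intervals $[a/4,2a]$, except with probability at most

$$
2(K+1)e^{-\alpha n/(48K)}\le\delta.
$$

On this event, $P\hat\phi\le\alpha/2+K\cdot\alpha/(2K)=\alpha$, which proves (a).

In (b), $P$ has a density, so the same event gives

$$
P(u^\top T>t_0)\ge\frac{\alpha}{16},\qquad P(T_k>t_k)\ge\frac{\alpha}{16K}.
$$

Fix an increasing $A$, a law $Q\succeq P$ and a coupling $T\le Y$. For $S\subseteq\{1,\dots,K\}$, let $x^S$ have coordinates $t_k$ for $k\in S$ and $x_k+\lambda v_k$ otherwise. The set $A_S=\{x:x^S\in A\}$ is increasing, and

$$
A_S\cap\bigcap_{k\in S}\{x_k>t_k\}\subseteq A-\lambda v.
$$

For $|S|\le m$, association and Lemma 1(i) therefore give

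$$
P(A_S)\le(16K/\alpha)^m e^rP(A)^{1/2}.
$$

Suppose that $Y\in A$ is accepted and that (5) holds. Let $S$ be the support of $N$. Then $|S|\le m$ and $Y\le T^S$, so $T\in A_S$. There are at most $(K+1)^m$ possible sets $S$. By Lemma 1(ii),

$$
Q(A)-Q\hat\phi\le\Pr(Y\in A,\ \hat\phi(Y)=0)\le\frac\beta2+\Big(\frac{16K(K+1)}\alpha\Big)^me^rP(A)^{1/2}.
$$

Since $m\log K=C_0r$ and $r\ge1$, the last term is at most $\beta/2$ whenever $P(A)\le e^{-Cr}$ with $C$ large enough. ∎

### C. Proof of the Upper Bound in Theorem 2

Take $\hat\Sigma=\Sigma$, and choose $t_0$ with $P(u^\top T>t_0)=\alpha/2$. Let $\mathcal V$ be the set of nonnegative integer vectors with sum at most $m$. Its size $d$ is at most $(K+1)^m$.

For $N\in\mathcal V$, let $P_N$ be the law of $T+\lambda v\circ N$, and define the signed measure

$$
\sigma_N=P_N-\frac{2d}{\alpha}P.
$$

Choose an increasing set $B_N$ such that $\sigma_N(B_N)$ is nonnegative and within $\beta/(4d)$ of the supremum over increasing sets. This is possible because the empty set is increasing. Then $P(B_N)\le\alpha/(2d)$. Unions of increasing sets are increasing, so every increasing $A'$ satisfies

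$$
\sigma_N(A'\setminus B_N)=\sigma_N(A'\cup B_N)-\sigma_N(B_N)\le\frac{\beta}{4d}. \tag{8}
$$

Let $\phi$ declare OOD if $u^\top y>t_0$ or $y\in\bigcup_NB_N$. Then $P\phi\le\alpha$.

Fix an increasing $A$ and a coupling $T\le Y\sim Q$. Suppose that $Y\in A$ is accepted and that (5) holds. The left inequality in (5) shows that $T+\lambda v\circ N\notin B_N$. The right inequality shows that this vector lies in $A-\lambda v$. By Lemma 1 and (8),

$$
Q(A)-Q\phi\le\frac\beta2+\sum_{N\in\mathcal V}P_N\big((A-\lambda v)\setminus B_N\big)\le\frac{3\beta}4+\frac{2d^2}\alpha e^rP(A)^{1/2}.
$$

Since $\log d=O(r)$, this is at most $\beta$ when $P(A)\le e^{-Cr}$ with $C$ large enough. ∎

### D. Proof of the Lower Bound in Theorem 2

Both of our lower bounds use a random increasing set that has very small probability but lies close to almost every in-distribution point. The set is a continuous relative of Talagrand's random monotone sets [19]. We select a point in it using an idea from Poisson channel simulation [20].

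For $0<h\le1/2$, put $\Lambda=Kh^2$. Let $D\in\mathbb R^K$ have independent coordinates. Each is $0$ with probability $1-h^2$, and is otherwise exponential with mean $h/(1-h^2)$. Direct calculation gives

$$
\mathrm ED_1=\frac{h^3}{1-h^2},\qquad \mathrm ED_1^2\le4h^4,\qquad \mathrm Ee^{hD_1}\le1+2h^4. \tag{9}
$$

**Lemma 2.** *For each $\epsilon\in(0,1)$, the following holds whenever $\Lambda$ exceeds a constant depending only on $\epsilon$. Let $P\succeq\mathcal N(0,I)$, and suppose that $M=\log\mathrm E\exp(h\sum_kT_k)$ is finite. Let $P'$ be the law of $T+D$, with $D$ independent of $T\sim P$. For every test $\phi$, there are a law $Q\succeq P$ and an increasing set $A$ such that*

$$
P(A)\le e^{M-(2-\epsilon)\Lambda},\qquad Q(A)-Q\phi\ge1-P'\phi-\epsilon.
$$

*Proof.* **The set.** Let $\Pi$ be a Poisson process on $\mathbb R^K$, independent of $T$, with intensity

$$
\nu(da)=e^{-(2-\epsilon/2)\Lambda}\prod_khe^{ha_k}\,da.
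$$

Put $A=\bigcup_{a\in\Pi}\{y:y\ge a\}$. For fixed $y$, the probability that $y\in A$ is at most $\nu\{a\le y\}$. Hence

$$
\mathrm E[P(A)]\le e^{M-(2-\epsilon/2)\Lambda}. \tag{10}
$$

**A target law.** Let $\xi$ be independent of $T$, with independent coordinates of density $(1-h^2)h\exp(ht-t_+/h)$, where $t_+=\max(t,0)$. Then $\xi_+$ has the law of $D$. Let $\mu_x$ be the law of $x+\xi$. Since $(1-h^2)^K\le e^{-\Lambda}$,

$$
\frac{d\mu_x}{d\nu}(a)\le\exp\Big((1-\epsilon/2)\Lambda-h\sum_kx_k-\frac1h\sum_k(a_k-x_k)_+\Big).
$$

Call $(x,a)$ *good* if

$$
h\sum_kx_k\ge-\frac{\epsilon\Lambda}8\qquad\text{and}\qquad\frac1h\sum_k(a_k-x_k)_+\ge\Big(1-\frac\epsilon8\Big)\Lambda.
$$

On good pairs, $d\mu_x/d\nu\le1/b$, where $b=e^{\epsilon\Lambda/4}$.

The variable $h\sum_kT_k$ stochastically dominates $\mathcal N(0,\Lambda)$. By (9), $\sum_kD_k/h$ has mean at least $\Lambda$ and variance at most $4\Lambda$. By Chebyshev's inequality, $(T,T+\xi)$ is good except with probability at most $320/(\epsilon^2\Lambda)$.

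**The out-distribution.** Given $T=x$ and $\Pi$, retain each $a\in\Pi$ independently with probability

$$
b\,\frac{d\mu_x}{d\nu}(a)\,\mathbf 1\{(x,a)\text{ is good}\}.
$$

If any points are retained, choose one uniformly, call it $a^*$, and set $Y=\max(T,a^*)\in A$. Otherwise set $Y=T$. Let $Q_\Pi$ be the law of $Y$ given $\Pi$. Since $T$ is independent of $\Pi$ and $T\le Y$, we have $Q_\Pi\succeq P$.

Given only $T=x$, the retained points form a finite Poisson process whose intensity is $b\mu_x$ restricted to good points. Write $g(x)\le1$ for the $\mu_x$-probability of these points. On the event that a point is retained, the joint law of $(T,a^*)$ is

$$
\frac{1-e^{-bg(x)}}{g(x)}\,\mathbf 1\{(x,a)\text{ is good}\}\,P(dx)\,\mu_x(da),
$$

read as zero when $g(x)=0$. For $g(x)>0$, the first factor is at least $1-e^{-b}$. Thus this measure dominates a part of the law of $(T,T+\xi)$ with mass at least $1-\zeta$, where $\zeta=e^{-b}+320/(\epsilon^2\Lambda)$. Since $\max(T,T+\xi)\sim P'$, it follows that

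$$
\mathrm E[Q_\Pi(A)]\ge1-\zeta,\qquad \mathrm E[Q_\Pi\phi]\le P'\phi+\zeta.
$$

**Fixing $\Pi$.** Let

$$
V=Q_\Pi(A)-Q_\Pi\phi-2\cdot\mathbf 1\{P(A)>e^{M-(2-\epsilon)\Lambda}\}.
$$

By (10) and Markov's inequality, $\mathrm EV\ge1-P'\phi-2\zeta-2e^{-\epsilon\Lambda/2}$. For large $\Lambda$, some realization therefore has $V\ge1-P'\phi-\epsilon>-1$. The indicator must vanish for this realization, which gives both conclusions. ∎

We now prove the lower bound. For $\eta>1/2$, the law $\mathcal N(0,I)$ suffices by Theorem 3, whose proof below does not use Theorem 2. Let $1/K\le\eta\le1/2$. Fix an integer $L$ with $2/L<1-\alpha-\beta$, so that $L\ge3$, and set

$$
h=\frac{(\eta K)^{-1/6}}{2L},\qquad T=G+\sum_{i=1}^JD^{(i)}.
$$

Here $G\sim\mathcal N(0,I)$, the index $J$ is uniform on $\{0,\dots,L-1\}$, and the $D^{(i)}$ are copies of $D$, all independent. The law $P$ of $T$ dominates $\mathcal N(0,I)$. It is associated because $T$ is a nondecreasing function of independent variables.

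Its covariance is

$$
\Sigma=(1+\mathrm EJ\cdot\operatorname{Var}D_1)I+\operatorname{Var}(J)(\mathrm ED_1)^2\mathbf 1\mathbf 1^\top.
$$

By (9) and $h\le1/(2L)$, the largest eigenvalue is at most

$$
1+4Lh^4+L^2Kh^6\le\frac54+\frac1{4\eta}\le\frac1\eta.
$$

Hence $P$ is $\eta$-regular by Appendix A. Also by (9), $M\le\Lambda/2+2LKh^4\le\Lambda$.

Adding an independent copy of $D$ replaces $J$ by $J+1$. Thus $P$ and $P'$ are within $1/L$ in total variation, and $P\phi\le\alpha$ implies $P'\phi\le\alpha+1/L$. Since $\Lambda=\eta^{-1/3}K^{2/3}/(4L^2)$, Lemma 2 applies with $\epsilon=1/L$ for all large $K$, uniformly in $\eta$. It gives

$$
P(A)\le e^{-\Lambda/2},\qquad Q(A)-Q\phi\ge1-\alpha-2/L>\beta.
$$

Therefore $s^*(P)\ge\Lambda/2$. ∎

### E. Proof of Theorem 3

We may take $P=\mathcal N(0,I)$. For a fixed $\tau>0$, put

$$
h=\tau^{1/3}K^{-1/6},\qquad \Lambda=Kh^2=\frac{\tau\sqrt K}{h}=(\tau K)^{2/3}.
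$$

**Lower bound.** Let $\tau<\theta$. In Lemma 2, we have $M=\Lambda/2$. We show that $P'$ is close to a Gaussian mean shift.

Put $\bar D_k=\min(D_k,1)$. Then $\Pr(\bar D\ne D)\le Ke^{-1/(2h)}\to0$, and $\bar\mu=\mathrm E\bar D_1$ satisfies $\bar\mu\sqrt K\to\tau$. Let $U,U'$ be independent copies of $\bar D_1-\bar\mu$. The $\chi^2$ divergence of the law of $T+\bar D$ from $\mathcal N(\bar\mu\mathbf 1,I)$ equals $(\mathrm Ee^{UU'})^K-1$. Since $|UU'|\le1$ and $\mathrm EU=0$, (9) gives

$$
\mathrm Ee^{UU'}\le1+(\mathrm EU^2)^2\le1+16h^8.
$$

As $Kh^8\to0$, the total variation distance between $P'$ and $\mathcal N(\bar\mu\mathbf 1,I)$ tends to zero. By the Neyman–Pearson lemma, uniformly over tests with $P\phi\le\alpha$,

$$
P'\phi\le\Phi(\tau-z_\alpha)+o(1),\qquad\text{where }\Phi(\tau-z_\alpha)<1-\beta.
$$

For each sufficiently small $\epsilon$, Lemma 2 now gives $s^*(P)\ge(3/2-\epsilon)(\tau K)^{2/3}$ for large $K$. Let $\epsilon\downarrow0$ and then $\tau\uparrow\theta$.

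**Upper bound.** Put $R=2\sqrt{\log K}$. Call $x$ *typical* if

$$
\|x\|_\infty\le R,\qquad \sum_kx_k\le R\sqrt K,\qquad \|x\|_2^2\le K+K^{3/4}.
$$

The vector $T$ is typical with probability tending to one. We need the following bound on how much an increasing set grows under a small $\ell_1$ enlargement.

**Lemma 3.** *For an increasing $A$, let $B$ be the set of typical $x$ for which some $y\in A$ satisfies*

$$
x\le y\le R\mathbf 1,\qquad \sum_k(y_k-x_k)\le\tau\sqrt K.
$$

*Then $B$ is contained in a Borel set of probability at most $P(A)\,e^{(3/2+o(1))\Lambda}$, where the $o(1)$ is uniform in $A$.*

*Proof.* Let $W$ be independent of $T$, with independent exponential coordinates of mean $h$. The density of $T+W$ relative to $P$ is

$$
\rho(y)=\prod_k\rho_1(y_k),\qquad \rho_1(t)=\mathrm E\exp(tW_1-W_1^2/2).
$$

For $|t|\le2R$ and large $K$, the exponent is at most $W_1/(2h)$. The Taylor remainder is therefore integrable, and uniformly over these $t$,

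$$
\rho_1(t)=1+ht+h^2(t^2-1)+O(h^3R^3).
$$

Consequently,

$$
\log\rho_1(t)=ht+h^2(t^2/2-1)+O(h^3R^3). \tag{11}
$$

Fix $x\in B$ and a corresponding $y$. Then $\|y\|_\infty\le R$ and $\sum_ky_k\le(R+\tau)\sqrt K$. Moreover,

$$
\|y\|_2^2\le\|x\|_2^2+2R\tau\sqrt K\le K+o(K).
$$

By the union bound, Chebyshev's inequality and Markov's inequality, for large $K$ the following hold together with probability at least $1/3$:

$$
\max_kW_k\le R,\qquad \sum_kW_k\le Kh+2h\sqrt K,\qquad \|W\|_2^2\le8Kh^2.
$$

On this event, $\|y+W\|_2^2\le K+o(K)$. Summing (11) gives

$$
\log\rho(y+W)\le h\big(Kh+O(R\sqrt K)\big)+h^2\big(-K/2+o(K)\big)+O(Kh^3R^3).
$$

The right side is at most a number $\ell=(1/2+o(1))\Lambda$ that does not depend on $x$, $y$ or $A$.

Let $F=A\cap\{\log\rho\le\ell\}$. Since $A$ is increasing, $\Pr(y+W\in F)\ge1/3$. Also,

$$
\Pr(W\ge y-x)=\exp\Big(-\frac1h\sum_k(y_k-x_k)\Big)\ge e^{-\Lambda}.
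$$

Given $W\ge y-x$, memorylessness shows that $x+W$ has the unconditional law of $y+W$. Hence

$$
\Pr(x+W\in F)\ge e^{-\Lambda}/3\qquad\text{for every }x\in B. \tag{12}
$$

The $P$-integral of the left side over $x$ equals $\int_F\rho\,dP\le e^\ell P(A)$. By Markov's inequality, the Borel set on which the inequality in (12) holds has probability at most $3e^{\Lambda+\ell}P(A)$. ∎

Let $\phi$ be the test (6). Its false alarm probability is at most $\alpha-1/K+Ke^{-R^2/2}=\alpha$. Take $\tau>\theta$, an increasing $A$, and a coupling $T\le Y\sim Q$.

If $Y\in A$ is accepted, then $T$ is not typical, or $\sum_kT_k<(z_{\alpha-1/K}-\tau)\sqrt K$, or $T\in B$. By Lemma 3, uniformly in $Q$ and $A$,

$$
Q(A)-Q\phi\le o(1)+\Phi(z_\alpha-\tau)+P(A)\,e^{(3/2+o(1))\Lambda}.
$$

Here $\Phi(z_\alpha-\tau)<\beta$. For every $\epsilon>0$ and all large $K$, the right side is thus at most $\beta$ whenever $P(A)\le e^{-(3/2+\epsilon)\Lambda}$. Letting $\epsilon\downarrow0$ and $\tau\downarrow\theta$ gives

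$$
s(\phi;P)\le\Big(\frac32+o(1)\Big)(\theta K)^{2/3}.
$$

This matches the lower bound. ∎
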